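# Hardware-Independent Abstractions of Noisy Robot Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-level robot program should keep its meaning when the hardware beneath it is replaced. If the program refers to degrees of belief, the low level must then reproduce the high-level probabilities exactly, without knowing its own noise. We determine when this is possible for action theories with countably many states, finitely many initial states, and finitely many outcomes per action. Actuator likelihoods may drift adversarially within given tolerances. A passive sensor, stable between actuator commands, is assumed to tell states apart statistically. We characterize when one randomized low-level program, whose steps are hidden from the high level, is exact on all such hardware. The criterion mentions neither the high-level probabilities nor those of the sensor. For finite theories with likelihoods bounded away from zero, it contains no probabilities at all, is EXPTIME-complete, and yields a program with bounded expected cost per action. If it fails there, even arbitrarily accurate approximation at bounded cost is impossible. Without the sensor, the problem is undecidable for finite theories.

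## 1 Introduction

*Hardware independence*, the ability to run a program unchanged on different devices, is taken for granted in most of computing. A document prints the same way on a new printer because a driver absorbs the differences. Robots are harder. Their sensors and actuators are noisy, and the noise changes with the unit, the floor, the load, and the battery. A program that tests degrees of belief depends on these numbers. When they change, it may take different branches, and what was proved about it no longer applies.

Hofmann and Belle [9] address this by abstraction. The program is written for a high-level action theory, and each of its actions is refined into a low-level program. They show that a suitable bisimulation between the two levels preserves beliefs. They leave open how to find a refinement, and when a sensor with another error profile can be installed without touching the high-level program. They also express the hope that non-probabilistic reasoning will suffice for real robots.

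The usual remedy for noise, repeated sensing, does not settle these questions. It leaves a small error that depends on the hardware and accumulates over a long run, so longer runs need more repetitions. It is also unclear how an actuator of unknown and changing reliability could produce an outcome with probability exactly $0.98$.

In this paper, we answer these questions for robots that have a passive sensor which distinguishes states statistically and whose likelihoods stay fixed between actuator commands. We ask for a single *driver*: a randomized refinement with private memory that gives each high-level action exactly its specified distribution, however the actuators drift within their tolerances. Section 3 defines this model, and Section 4 proves the following.

1. For countable theories with finitely many initial states and finite branching, a driver exists exactly when there is a *certificate*. This is a plan in which actuator noise never changes the set of results that remain possible, and each of those results can be forced by someone who sees the state. The high-level probabilities and the sensor likelihoods play no role (Theorem 1).
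2. For finite theories with likelihoods bounded away from zero, certificates are non-probabilistic objects. They yield drivers with bounded expected cost per action, and without one, bounded cost is impossible even for arbitrarily good approximations (Theorem 2). Deciding their existence is EXPTIME-complete (Theorem 3).
3. Without the passive sensor, existence of a driver is undecidable for finite theories (Theorem 4).

Section 5 concludes, and full proofs follow the references.

## 2 Background and Related Work

**Reasoning about noisy actions.** Bacchus, Halpern, and Levesque [1] model a noisy action as a family of ground actions with likelihoods, among which the agent may be unable to distinguish. The logic $\mathcal{DS}$ [4] gives a modal account in which a world assigns likelihoods after every trace. We use this freedom to model drift. For finite models with fixed likelihoods (POMDPs), quantitative planning is undecidable [14], whereas almost-sure reachability is EXPTIME-complete [5]. Its fully observable counterpart is strong cyclic planning [7]. Recent work treats $\omega$-regular objectives in POMDPs with uncertain likelihoods [12]. These problems ask for an event to be likely enough, whereas we prescribe a whole distribution.

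**Abstraction.** Refinement mappings between action theories are due to Banihashemi, De Giacomo, and Lespérance [2], and Belle [3] abstracts static probabilistic models. Hofmann and Belle [9] combine the two for a given low-level theory and a given mapping. O'Kane and LaValle [16] compare robots by their ability to emulate one another. We ask whether a mapping exists that serves a whole class of noise profiles.

**Exact simulation.** A Bernoulli factory turns a coin of unknown but fixed bias into a coin whose bias is a given function of it [10, 11, 15, 17]. Lovász and Winkler [13] sample exactly from the stationary distribution of an unknown but fixed Markov chain. Our treatment of the sensor belongs to this tradition and uses Huber's factory [10] and the Bernoulli race of Dughmi et al. [8]. These methods do not apply to our actuators, which behave like the adversarial sources of Santha and Vazirani [19].

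The closest work on that side is by Chen et al. [6], who achieve an exact expected value against every opponent in finite stochastic games of perfect information. From that setting we take the idea of keeping a promised value in memory. Our driver must keep a promised distribution for every state it might be in, and may never learn which one is real.

## 3 Hardware and Drivers

We work with the transition systems that action theories describe. A state is a valuation of the fluents, a command is an intended action such as $\mathit{move}(1)$, and its outcomes are the ground actions that nature may select.

### 3.1 The Two Levels

**Definition 1 (Skeleton).** A *skeleton* consists of countable sets $Q$ of states, $A$ of commands, $O$ of observations, and $R$ of readings, together with:

1. a finite nonempty set $Q_0\subseteq Q$ of initial states;
2. finite sets $\mathrm{Out}(q,a)\subseteq O\times Q$ of outcomes, where $a$ is *possible* in $q$ if this set is nonempty;
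3. nonempty sets $R_q\subseteq R$ of the readings that a passive sensor, the *probe*, can return in $q$.

Probing does not change the state. Any other sensor is modeled as a command. The skeleton is the non-probabilistic part of the low level, and the likelihoods are only constrained:

**Definition 2 (Data Sheet).** A *data sheet* $D$ specifies:

1. for each $a$ possible in $q$, a convex set $D(q,a)$ of distributions with support $\mathrm{Out}(q,a)$, having nonempty interior in the simplex over $\mathrm{Out}(q,a)$;
2. for each $q$, a nonempty set $D(q)$ of distributions with support $R_q$.

It is *separating* if for all $x\ne x'$ there is $B\subseteq R$ with $\sup_{p\in D(x)}p(B)<\inf_{p\in D(x')}p(B)$.

The actuator tolerances may be tiny or very wide. Separation is only statistical: every reading may be possible in every state.

**Definition 3 (High-Level Theory).** A *high-level theory* has countable sets $H$ of states and $Z$ of reports, a set of actions, and a map $\varphi:Q\to H$. A *result* is an element of $E=Z\times H$. If action $b$ is possible in $s\in H$, it has a finitely supported distribution $K_b(s)$ over results.

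The map $\varphi$ is the fluent part of a refinement mapping. We say that $b$ is possible in $q$ if it is possible in $\varphi(q)$, and write $K_b(q)$ for $K_b(\varphi(q))$. For $U\subseteq Q$, let $U_b$ be the set of states of $U$ in which $b$ is possible.

### 3.2 Exact Drivers

Whenever the robot is idle, any possible high-level action may be *called*. During a call, the robot probes and issues commands until it ends the call with a report $z$. The result is $(z,\varphi(q'))$, where $q'$ is the final state. An impossible command ends the run in failure.

A *trace* records the initial state and all calls, readings, commands, outcomes, and reports. Its *view* is obtained by deleting the states.

**Definition 4 (Hardware).** A *hardware within $D$* chooses, as a function of the trace:

1. a distribution in $D(q,a)$ whenever command $a$ is issued in state $q$;
2. initially and after each outcome, a distribution in $D(q)$ for the current state $q$, from which all readings until the next command are drawn independently.

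It is *stationary* if these choices depend only on $(q,a)$ and on $q$, respectively.

A *driver* maps each view within a call to a distribution over the choices of probing, issuing a command, and reporting. By Kuhn's theorem, we may equally describe it as a program with private coins and memory. A trace is *reachable* if it has positive probability for some initial state and some choice of calls. This does not depend on the hardware.

**Definition 5 (Exact Driver).** A driver is *exact for $D$* if the following holds on every hardware within $D$. Given any reachable trace ending with a call of $b$ in state $q$, the call almost surely ends with a report, and its result has distribution $K_b(q)$.

**Proposition 1.** *Take an exact driver, any hardware within $D$, and any prior on $Q_0$. Let a high-level program choose possible actions on the basis of earlier actions and reports. Then high-level states, actions, and reports have the same joint distribution as in the high-level theory. In particular, all degrees of belief about high-level states, given the actions and reports, agree.*

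This differs from the abstraction of [9] in two ways. We also demand termination and the right probabilities of reports. In return, the driver may toss coins, and its steps, including their number, are hidden from the high-level agent. Proposition 2 explains why some hiding is needed.

### 3.3 A Robot in Front of a Wall

We adapt the example of [9], with a passive sonar. The state is a position in $\mathbb Z$, initially $3$. The command $\mathit{move}(\pm1)$ displaces the robot by $0$, $\pm1$, or $\pm2$, unobserved. Each of the three outcomes has likelihood at least $0.01$. The sonar can return any integer in any state, and is correct with likelihood at least $0.51$. Nothing else is known, and this data sheet is separating.

The map $\varphi$ sends positions up to $2$ to *near*, positions $3$ to $5$ to *mid*, and the rest to *far*. We consider two high-level theories, each with a single report:

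- In the *noise-free* theory, $\mathit{goto}(l)$ always ends in $l$.
- In the *nominal* theory, it ends in $l$ with probability $0.98$ and in each other region with probability $0.01$.

## 4 Hardware-Independent Abstraction

### 4.1 Certificates

Write $x\preceq q$ if $R_x\subseteq R_q$. In that case, no reading taken in $x$ can rule out $q$. A set $G\subseteq U$ is *upward closed* in $U$ if $x\in G$, $q\in U$, and $x\preceq q$ imply $q\in G$.

A *prospect* $S$ assigns a finite nonempty set $S(q)$ of results to each state of a finite nonempty set $\operatorname{dom}S\subseteq Q$. Intuitively, the robot knows that it is in $\operatorname{dom}S$, and $S(q)$ lists the results still open if it is in $q$.

Given a family $\mathcal S$ of prospects, a finite set $U\subseteq Q$ is *ready* if, for every $b$ with $U_b\neq\emptyset$, the prospect $q\mapsto\operatorname{supp}K_b(q)$ with domain $U_b$ belongs to $\mathcal S$.

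**Definition 6 (Option).** An *option* at $S\in\mathcal S$ is a pair $(T,c)$, where $T$ is a prospect, $\operatorname{dom}T$ is an upward closed subset of $\operatorname{dom}S$, and $T(q)\subseteq S(q)$ on $\operatorname{dom}T$. Moreover, one of the following holds:

1. $c$ is a report $z$, the set $\operatorname{dom}T$ is ready, and $T(q)=\{(z,\varphi(q))\}$ on $\operatorname{dom}T$.
2. $c$ is a command $a$ possible throughout $\operatorname{dom}T$. For each observation $o$ that it can produce there, $\mathcal S$ contains a prospect $T_o$, whose domain is the set of corresponding successors, such that
$$T_o(q')=T(q)\qquad\text{whenever } q\in\operatorname{dom}T \text{ and } (o,q')\in\mathrm{Out}(q,a).\tag{1}$$

Equation (1) is the central requirement. The robot may give up results by choosing an option, but actuator noise may not remove any.

The *steering game* has positions $(S,q)$ with $q\in\operatorname{dom}S$. The player sees $q$ and picks an option $(T,c)$ at $S$ with $q\in\operatorname{dom}T$. A report $z$ ends the play with result $(z,\varphi(q))$. For a command $a$, an opponent picks a distribution in $D(q,a)$, an outcome $(o,q')$ is drawn, and play continues from $(T_o,q')$. Both sides see the play so far, and the player may randomize.

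**Definition 7 (Certificate).** A family $\mathcal S$ is a *certificate* if $Q_0$ is ready and, for all $S\in\mathcal S$, $q\in\operatorname{dom}S$, and $e\in S(q)$, the player has a strategy from $(S,q)$ that almost surely ends with $e$ against every opponent.

It is a *logical certificate* if $Q_0$ is ready and, for all such $S,q,e$, some finite play from $(S,q)$ ends with $e$.

### 4.2 Existence of Drivers

We first show that an exact driver cannot let anything depend on actuator noise. Fix a stationary hardware $w_0$ whose actuator likelihoods are interior points of the sets $D(q,a)$. For a reachable trace within a call, with view $h$ and current state $q$, let $y(h,q)$ be the distribution of the result on $w_0$. By stationarity, it depends only on $h$ and $q$.

**Lemma 1 (Neutrality).** *Let the driver be exact for $D$, which need not be separating. If $h$ ends with command $a$, then $y(ho,q')=y(h,q)$ for every $(o,q')\in\mathrm{Out}(q,a)$.*

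In the other direction, an uncalibrated probe can imitate any sensor that does not exclude more states than the probe can.

**Lemma 2 (Exact Sensing).** *Let $D$ be separating, and let $U\subseteq Q$ and $\Lambda$ be finite. For $q\in U$, let $L(q,\cdot)$ be a distribution on $\Lambda$ whose nonzero entries are at least $\tau>0$. Suppose that each set $\{q:L(q,\ell)>0\}$ is upward closed in $U$. Then one procedure, using only coins and the probe, returns $\ell$ with probability exactly $L(q,\ell)$ for every $q\in U$ and every probe distribution in $D(q)$.*

*For a fixed finite skeleton and data sheet with nonzero likelihoods bounded away from zero, its expected number of readings is uniformly polynomial in $1/\tau$ and $|\Lambda|$.*

Lemma 2 is a Bernoulli factory, and general existence results of this kind are known [17]. We give a direct construction because we need its cost. We can now state the main result.

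**Theorem 1.** *Let $D$ be separating. There is an exact driver for $D$ if and only if there is a certificate. Hence existence depends on the distributions $K_b(s)$ and on the probe distributions only through their supports.*

*Proof idea.* The supports of the distributions $y(h,q)$ form prospects, and Lemma 1 gives (1). Conditioning the driver on a result $e$ leaves the actuator likelihoods unchanged, so it yields a steering strategy.

Conversely, the driver keeps a *promise* $y(q)$, a distribution with support $S(q)$, for each state $q$ it might be in. In every round, it uses Lemma 2 to draw a guess of the state together with a result to aim for, and takes the corresponding option. Wrong guesses have small probabilities that are *known exactly*, so their effect can be subtracted in advance. By (1), the new promise can be made independent of the actuator outcome. The promise at the true state is then a martingale on every hardware. ∎

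In our example, the noise-free theory has no exact driver. The robot may have stalled at every move, and no reading can exclude this, so it can never report after $\mathit{goto}(\mathit{far})$.

The nominal theory does have one. Take all prospects that assign all three results to each state of their domain. Every finite set is ready, and both moves and the report are always available as options. A player who sees the position reaches any region by walking toward it, since *mid* is too wide to be jumped over. Thus one program achieves the probabilities $0.98$, $0.01$, $0.01$ exactly, for every sonar and every drift that the data sheet allows.

### 4.3 Finite Theories

We call an instance *finite* if all sets in Definitions 1 and 3 are finite and all nonzero likelihoods allowed by $D$ are at least some $\beta>0$. The *cost* of a call is its number of readings and commands.

**Theorem 2.** *For a finite instance with a separating data sheet, the following are equivalent:*

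1. *There is an exact driver.*
2. *There is an exact driver whose expected cost is bounded over all hardware and all reachable calls.*
3. *There is a constant $C$ such that, for every $\eta>0$, some driver has expected cost at most $C$ and result distribution within total variation $\eta$ of $K_b(q)$, for all hardware and all reachable calls.*
4. *There is a logical certificate.*

*If the $K_b$ are rational, the driver in 2 can be computed from a logical certificate, the $K_b$, and separating sets with rational thresholds and margins.*

Condition 4 contains no numbers. If it holds, we may change the high-level probabilities, widen the actuator tolerances, or install another separating probe, and a driver still exists as long as the supports stay the same. Condition 3 shows that exactness is also what separates bounded from unbounded overhead.

It is not enough that each result could be forced under full observability. Take two initial states $1$ and $2$ with the same possible readings. In state $i$, command $a_i$ leads to a state from which the robot can enter either of two terminal states at will. The other command drops it into one of them at random. The high-level action should end in each terminal state with probability $1/2$. Repeated probing approximates this as well as desired. However, each command violates (1) in one of the two states, so the cost must diverge as the error vanishes.

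**Theorem 3.** *Deciding whether a logical certificate exists, for an explicitly given finite skeleton and high-level theory, is EXPTIME-complete. One can be computed in exponential time if it exists.*

### 4.4 The Role of the Assumptions

The probe in our example excludes no state, so it contributes nothing to a certificate. Nevertheless, it cannot be omitted from the decidability result.

**Theorem 4.** *For finite instances with rational $K_b$ and a probe that has only one reading, it is undecidable whether an exact driver exists.*

*Proof idea.* Without a probe, the promises for different hidden states are tied together, and Lemma 1 can enforce arbitrary rational linear constraints on them. These suffice to encode the infinite Post correspondence problem. ∎

Finally, in [9] the agent's beliefs are conditioned on all that it observes at the low level. Call an exact driver *transparent* if, on every hardware and for every reachable call of $b$ in a state $q$, conditioning on the view of the whole call gives the same distribution of the final high-level state as conditioning $K_b(q)$ on the report.

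**Proposition 2.** *If a transparent exact driver exists, then for every reachable call of $b$ in $q$ and every report $z$, at most one $s$ has $K_b(q)(z,s)>0$.*

So under drift, a high-level action with unobserved noise, such as the nominal $\mathit{goto}$, requires that the driver's steps be hidden.

## 5 Conclusion

We have characterized when a noisy high-level theory can be kept exactly while the hardware changes, for robots with a passive sensor that is stable between commands and separates states. For finite theories, a non-probabilistic computation decides the question and produces a refinement with bounded expected overhead. In this sense, classical reasoning is sufficient. The high-level theory may have to retain some noise, but its nonzero probabilities can be chosen freely.

Necessity of our condition relies on actuator likelihoods that may depend on the trace. If they are unknown but constant, certificates remain sufficient, and we do not know a characterization. For infinite theories, we have given neither a decision procedure nor a cost bound.

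## Proofs

### Proof of Proposition 1

Given everything before a call of $b$, its result has distribution $K_b(s)$, where $s$ is the current high-level state. This is also the rule of the high-level theory. Induction on the number of calls gives the same joint distribution, and hence the same conditional distributions. ∎

### Proof of Lemma 1

We prove a slightly more general fact.

**(∗)** *Let $t$ be a reachable trace within a call. If a hardware $w$ within $D$ differs from $w_0$ only at $t$ and its extensions, then the result has the same distribution given $t$ on $w$ and on $w_0$.*

By exactness, the call as a whole has the same result distribution on both. The runs that avoid $t$ contribute equally to it, and $t$ has the same positive probability on both. Subtracting proves (∗).

Now let $t$ have view $h$ and end with command $a$ in state $q$. At $t$ only, move a small probability from one outcome $(o,q')$ to another $(o',q'')$. This stays within $D$, since $w_0$ is interior. By (∗), $y(ho,q')=y(ho',q'')$. As $y(h,q)$ is an average of these equal distributions, it equals each of them. ∎

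### Proof of Lemma 2

We use Huber's theorem [10]: for $C>1$ and a coin of unknown bias $p$ with $Cp\le1/2$, one can produce a flip of bias exactly $Cp$ from at most $19C$ flips in expectation. Put $C=\lceil 8|U|/\tau\rceil$, and let $q$ be the true state.

**Guessing.** For each pair of states in $U$, fix a separating set of readings and a threshold that separates its probabilities with margin $\kappa>0$. A *guess* takes fresh readings until, at some time $t\ge t_0$, a state $x\in U$ satisfies both of the following:

- In every pair containing $x$, the empirical frequency lies strictly on the side of $x$.
- Every $x'\in U$ with $x\not\preceq x'$ has been refuted by a reading outside $R_{x'}$.

It returns this state as $X$. Almost surely, $q$ satisfies both conditions from some time on, so a guess terminates. Since $q$ is never refuted, $X\preceq q$ always holds. By Hoeffding's inequality,
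$$\Pr(X\ne q)\le |U|\sum_{t\ge t_0}e^{-2\kappa^2t}\le\frac1{2C}$$
for a suitable $t_0=O(\log C)$. All guesses below are independent.

**Removing the bias.** Let $u_x=\Pr(X=x)$ and $v_x=u_x(1-u_x)\le 1/(2C)$. Two guesses give a coin of bias $v_x$, so we can flip coins of bias $Cv_x$. We have $1-4v_x=(2u_x-1)^2$, and $u_x>1/2$ exactly when $x=q$. The series for $(1-4v)^{-1/2}$ therefore gives
$$\mathbf 1[x=q]=u_x+(2u_x-1)\sum_{k\ge1}\frac12\binom{2k}{k}v_x^k .$$

Draw $k\ge1$ with probability $2^{-k}$ and flip $k$ coins of bias $Cv_x$. If any shows tails, set $W_x=0$. Otherwise set $W_x=\pm2^{k-1}\binom{2k}{k}C^{-k}$, with positive sign if and only if a fresh guess returns $x$. Then
$$\mathbb E\,W_x=\mathbf 1[x=q]-u_x,\qquad |W_x|\le \frac4C\le\frac{\tau}{2|U|}.$$

Fix $\ell$ and put $L'(x)=\max(L(x,\ell),\tau)$. The random variable
$$J=L'(X)+\sum_{x\in U}W_xL'(x)$$
lies in $[0,2]$ and has mean $L'(q)$. A coin flipped with bias $J/2$ thus shows heads with probability $L'(q)/2$.

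**Respecting the zeros.** Let $V=\{x:L(x,\ell)>0\}$ and $v=\Pr(X\in V)$. If $q\notin V$, then $v=0$, because $X\preceq q$ and $V$ is upward closed. If $q\in V$, then $v\ge3/4$.

Define a second coin as follows. Make a guess, and return tails if it is outside $V$. Otherwise draw $k\ge0$ with probability $2^{-k-1}$, flip $k$ coins of bias $2(1-v)$ using Huber's factory, and return heads if all show heads. For $q\in V$, the probability of heads is
$$v\sum_{k\ge0}2^{-k-1}\bigl(2(1-v)\bigr)^k=\frac12 .$$
For $q\notin V$ it is $0$. So the two coins both show heads with probability $L(q,\ell)/4$.

**Sampling.** Choose $\ell$ uniformly, flip its two coins, and return $\ell$ if both show heads. Otherwise repeat. Each trial succeeds with probability $1/(4|\Lambda|)$, and the output has distribution $L(q,\cdot)$.

The expected number of guesses is $O(|\Lambda||U|C)$. In the finite case, a guess takes $O(\log C)$ readings in expectation, by Hoeffding's inequality and the lower bound on the likelihoods. Wald's identity gives the stated cost. ∎

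### Proof of Theorem 1

**From a driver to a certificate.** Consider the reachable views $h$ that end with a call or an observation. Let $\operatorname{dom}S_h$ be the set of states in which reachable traces with view $h$ end, and put $S_h(q)=\operatorname{supp}y(h,q)$. The domain is finite because $Q_0$ and all outcome sets are finite. Each value is contained in the support of some $K_b(s)$, so it is finite too. Let $\mathcal S$ consist of all $S_h$. By exactness, $Q_0$ is ready.

A *burst* after $h$ is a sequence $\sigma$ of readings followed by a command or report $c$. Let $P(\sigma\mid h,q)$ be its probability on $w_0$. Since calls terminate,
$$y(h,q)=\sum_\sigma P(\sigma\mid h,q)\,y(h\sigma,q),\tag{2}$$
where $y(h\sigma,q)$ is a point mass if $c$ is a report.

Suppose that $\sigma$ has positive probability in some state of $\operatorname{dom}S_h$. Then it has positive probability in exactly those states of $\operatorname{dom}S_h$ in which all its readings are possible. These form an upward closed set $G$. Define $T(q)=\operatorname{supp}y(h\sigma,q)$ on $G$. By (2), $T(q)\subseteq S_h(q)$.

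- If $c$ is a command, it is possible throughout $G$ by exactness, and Lemma 1 gives (1) with $T_o=S_{h\sigma o}$.
- If $c$ is a report, any $b$ with $G_b\neq\emptyset$ may be called next. The resulting prospect has domain $G_b$ and values $\operatorname{supp}K_b(q)$, so $G$ is ready.

Thus each such burst defines an option $(T,c)$ at $S_h$.

Now fix $e\in S_h(q)$ and a reachable trace $t$ with view $h$ that ends in $q$. The player privately extends $t$. At a simulated view $h'$ and state $q'$, it draws a burst $\sigma$ with probability
$$P(\sigma\mid h',q')\,\frac{y(h'\sigma,q')(e)}{y(h',q')(e)}$$
and plays its option. This is Doob's conditioning. The probabilities sum to one by (2), and the denominators stay positive by Lemma 1.

The play is a function of the simulated trace. So any opponent defines a hardware $w$ that follows the opponent after $t$ during this call and otherwise agrees with $w_0$. By Lemma 1, the ratios above telescope. Hence a completed simulated call with result $e$ has, in the game, its probability on $w$ given $t$, divided by $y(h,q)(e)$. By (∗), these probabilities sum to one. The player therefore almost surely ends with $e$.

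**From a certificate to a driver.** Fix a winning strategy for each triple $(S,q,e)$. Along a play, the set of open results can only shrink. So whenever a strategy for $e$ picks $(T,c)$ in state $x$, we have $e\in T(x)$.

Between calls, the driver stores a ready set $U$ containing the true state, initially $Q_0$. When $b$ is called, it starts with domain $U_b$, promise $y(q)=K_b(q)$, and prospect $S(q)=\operatorname{supp}y(q)$.

Let $m$ be the number of results that occur in this prospect. Choose a rational $\varepsilon_1>0$ that is at most $1/(4m)$ and at most every nonzero entry of $y$. Put $\varepsilon_n=\varepsilon_1/n^2$.

For a nonempty set $F$ of these results and a result $e$, let $\pi_n(F,e)$ be the following distribution on $F$. One element is *favored*: it is $e$ if $e\in F$, and otherwise the first element of $F$ in a fixed enumeration. Every other element has probability $\varepsilon_n$, and the favored one has the remainder, which is at least $3/4$.

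The driver works in rounds $n=1,2,\dots$ and maintains the following invariant at the start of round $n$:

> The true state is in $\operatorname{dom}S$. Each $y(q)$ has support $S(q)$, and its nonzero entries are at least $\varepsilon_n$.

*Step 1: choose options.* The *labels* are the pairs $\ell=(x,e)$ with $x\in\operatorname{dom}S$ and $e\in S(x)$. Each label carries a play of the steering game that ends in $(S,x)$.

Suppose the previous round selected $(\bar x,e)$, with the same $e$, issued $a$, and observed $o$, where $(o,x)\in\mathrm{Out}(\bar x,a)$. Then $\ell$ carries the play of that label, extended by its option and this outcome. Otherwise $\ell$ starts a new play at $(S,x)$.

For each label, draw an option $(T_\ell,c_\ell)$ from the winning strategy for $e$ belonging to its play. If $q\in\operatorname{dom}S$ and $x\preceq q$, then $q\in\operatorname{dom}T_\ell$, and we put
$$y_\ell(q)=\pi_{n+1}(T_\ell(q),e).$$

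*Step 2: split the promise.* Let $N$ be the number of labels and $\tau=(\varepsilon_n-\varepsilon_{n+1})/(N+1)$. We construct distributions $L(q,\cdot)$ on the labels such that $L(q,(x,e))\ge\tau$ if $x\preceq q$, and $L(q,(x,e))=0$ otherwise, and
$$\sum_\ell L(q,\ell)\,y_\ell(q)=y(q),\qquad L(q,(q,e))\ge y(q)(e)-\varepsilon_n .\tag{3}$$

Give weight $\tau$ to each label $(x,e)$ with $x\preceq q$ and $x\ne q$. Subtracting their contribution from $y(q)$ leaves a vector $r$ on $S(q)$ with $r(e)\ge y(q)(e)-N\tau>0$. Let $\mu\le1$ be its total mass.

Let $Y$ be the stochastic matrix on $S(q)$ whose row $e$ is $y_{(q,e)}(q)$. In this row $e$ is favored, so all off-diagonal entries are at most $\varepsilon_{n+1}$. On the simplex $\{\lambda\ge0:\sum_e\lambda_e=\mu\}$, consider the map $\lambda\mapsto r+\lambda-\lambda Y$. It preserves the total mass, and coordinate $e$ of its value is at least
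$$r(e)-\varepsilon_{n+1}\;\ge\; y(q)(e)-\varepsilon_n+\tau\;\ge\;\tau .$$
So it maps the simplex into itself and has a fixed point $\lambda$. This point satisfies $\lambda Y=r$ and the displayed bounds. Setting $L(q,(q,e))=\lambda_e$ gives (3). Since $Y$ is strictly diagonally dominant, $\lambda=rY^{-1}$.

*Step 3: sense and act.* Select a label $\ell=(x,e)$ by Lemma 2, and execute $c_\ell$. The true state $q$ satisfies $x\preceq q$, so it lies in $\operatorname{dom}T_\ell$.

- If $c_\ell$ is a report, store the ready set $\operatorname{dom}T_\ell$.
- If $c_\ell$ is a command, it is possible in $q$. On observing $o$, continue with $S=(T_\ell)_o$ and $y(q')=\pi_{n+1}(S(q'),e)$. This restores the invariant.

*The promise is kept.* Let $M_n$ be the promise at the true state at the start of round $n$. After the call has ended, let it be the point mass on the result. If $\ell$ is selected in state $q$, then $M_{n+1}=y_\ell(q)$. For a report this holds by Definition 6, and for a command it holds by (1), whatever the outcome.

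By (3), $(M_n)$ is a bounded martingale on every hardware, starting at $K_b(q)$ for the state $q$ of the call. If the call almost surely ends, bounded convergence shows that the result has this distribution.

*The call ends.* Each round almost surely ends, by Lemma 2. Call round $n\ge2$ *faithful* if it selects $(q,e)$, where $q$ is the true state and $e$ is favored in $y(q)$. By (3), it is unfaithful with conditional probability at most $m\varepsilon_n$. These bounds are summable, so almost surely only finitely many rounds are unfaithful.

It remains to show that, for each $k\ge2$, an infinite run that is faithful from round $k$ on has probability zero. Condition on the past at the start of round $k$. Let $\rho$ be the play carried by the faithful label $(q,e)$, and let $\alpha$ be its strategy. By (1), $e$ remains favored during faithful rounds, and these rounds extend $\rho$ by the true outcomes.

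For an extension $\rho'$ of $\rho$, let $\nu(\rho')$ be the probability that faithful rounds produce it. For an option $j$ with command $a$ in state $q'$, and an outcome $\omega$,
$$\nu(\rho'j)\le\nu(\rho')\,\alpha(j\mid\rho'),\qquad \nu(\rho'j\omega)=\nu(\rho'j)\,p_{\rho'j}(\omega).$$
Here $p_{\rho'j}$ is an average of distributions chosen by the hardware, so it lies in the convex set $D(q',a)$. Where $\nu(\rho'j)=0$, choose it arbitrarily in this set.

The distributions $p_{\rho'j}$ define an opponent, and $\nu$ is bounded by the probabilities in the game against that opponent, continued from $\rho$. The play $\rho$ has positive probability under $\alpha$, so $\alpha$ also wins almost surely from $\rho$. Infinite faithful runs therefore have probability zero. ∎

### Proof of Theorem 2

**1 ⇒ 4.** By Theorem 1 there is a certificate, and every certificate is a logical certificate.

**4 ⇒ 2.** For each triple $(S,q,e)$, choose the first option of a shortest play that ends with $e$. Let $d$ bound the lengths of these plays. By (1), $e$ remains open after every outcome, and at least one outcome decreases the distance. From any position, this strategy ends with $e$ within $d$ steps with probability at least $\beta^d$. So it wins almost surely, and the family is a certificate.

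Use these strategies in the driver of Theorem 1. A round $n\ge2$ is faithful with probability at least $3/4$. From any such round, the call therefore ends within $d$ rounds with probability at least $(3\beta/4)^d$, so the number of rounds has a geometric tail.

In round $n$ we have $1/\tau=O(n^3)$, so by Lemma 2 its conditional expected cost is polynomial in $n$. Only finitely many pairs $(U,b)$ occur, so the total expected cost is uniformly bounded. With rational data, every step of the construction is effective.

**2 ⇒ 3.** This is immediate.

**3 ⇒ 1.** Drivers form a countable product of finite-dimensional simplices. So a sequence of drivers with errors tending to zero and expected cost at most $C$ has a pointwise convergent subsequence.

Fix a hardware and a call that is reachable for the limit driver. It is reachable for all sufficiently late members of the subsequence. For each $k$, the call has finitely many completions of cost at most $k$, counting failures, and their probabilities converge. The remaining probability is at most $C/k$, by Markov's inequality. Letting $k\to\infty$ shows that the limit driver almost surely reports, with result distribution $K_b(q)$. ∎

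### Proof of Theorem 3

**Upper bound.** There are at most $2^{|Q||E|}$ prospects, and exponentially many options. Start with the family of all prospects. Repeatedly delete any $S$ for which some $q$ and $e\in S(q)$ admit no play ending with $e$, where options refer to the current family. Each test is a graph search.

Options are monotone in the family, so no member of a logical certificate is ever deleted. Hence one exists if and only if $Q_0$ is ready for the final family, which is then itself a logical certificate.

**Lower bound.** Deciding whether a POMDP has an observation-based strategy that almost surely reaches a target is EXPTIME-hard [5]. We may take the target to be absorbing and observable.

Use the POMDP's transitions as the skeleton, with a probe for which all sets $R_q$ coincide. Let $\varphi$ indicate the target. There is one high-level action, possible outside the target, and its only result is to be in the target.

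All relevant prospects are constant, and their only nonempty upward closed subsets are their whole domains. A logical certificate thus amounts to a family of knowledge sets containing the initial one, with actions that stay in the family, such that the target can be reached from every state of every set. Given such a family, choosing these actions uniformly at random wins almost surely. Conversely, the knowledge sets and actions that occur under an almost surely winning strategy form such a family. ∎

### Proof of Theorem 4

It is undecidable whether two nonerasing morphisms $f,g:\Gamma^*\to\{1,2\}^*$ satisfy $f(w)=g(w)$ for some infinite word $w$ [18].

**Encoding words.** Put $\psi(u,v)=(u,v,u^2,uv,v^2)$. Using decimal expansions, let $\mathcal M\subseteq[0,\frac12]^5$ consist of:

- the points $\psi(0.f(w),\,0.g(w))$ for infinite words $w$;
- the points $\psi(0.f(w),\,0.g(w)3)$ for finite words $w$.

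This set is compact. Prefixing $a\in\Gamma$ to $w$ acts on these points by a rational affine map $F_a$, which contracts the maximum norm by a factor of at most $1/2$. For a new letter $\#$, let $F_\#$ be the constant map with value $x^*=\psi(0,0.3)$. All these maps send $\mathcal M$ into itself.

The linear form $\xi(x)=x_3-2x_4+x_5$ equals $(u-v)^2$ on $\mathcal M$. It cannot vanish for a finite word, because of the digit $3$. So the instance has a solution if and only if $\xi$ vanishes somewhere on $\operatorname{conv}\mathcal M$.

**Modes.** The skeleton has two terminal states $+$ and $-$, which share an observation. All other states are grouped into *modes*, and the states of a mode are called its *registers*. Observations reveal the mode but not the register.

There is one report and one high-level action, whose results are $+$ and $-$. No other state has the same high-level image as $+$ or $-$. We identify $y(h,q)$ with the probability of $+$, so a view determines a vector of promises indexed by the registers.

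**Checking a polytope.** Let $P\subseteq[0,1]^I$ be a rational polytope whose vertices have common denominator $M$. The mode $\mathrm{Check}(P)$ has registers $I$ and one command for each vertex $v$. This command leads from $i$ to any of the states $(v,i,k)$ with $0\le k<M$. A second command $j\in\{0,\dots,M-1\}$ then leads to $+$ if $(k+j)\bmod M<Mv_i$, and to $-$ otherwise.

For an exact driver, the promise of $(v,i,k)$ does not depend on $k$, by Lemma 1. Its average over $k$ is $v_i$, however $j$ is chosen. So the promise vector in $\mathrm{Check}(P)$ lies in $P$. Conversely, mixing over vertices and choosing $j$ uniformly achieves any point of $P$ on every hardware.

**The main loop.** The mode Loop has registers $0,\dots,5$. These are the initial states, and they have distinct high-level images. The high-level action is possible only there, and prescribes the promise vector $(\frac12,x^*)$.

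The only command in Loop leads to the mode Choose, with registers $0,\dots,5,0',\dots,5'$. It keeps registers $1,\dots,5$ and sends $0$ to any of $0,0',\dots,5'$. Choose has the following commands:

- The command *dump* leads to the same register of $\mathrm{Check}(\{0\}^6\times[0,1]^6)$.
- A command $a\in\Gamma\cup\{\#\}$ leads to the same register of $\mathrm{Check}(P_a)$. From a primed register $i'$, it may instead lead to register $i$ of Loop.

Here
$$P_a=\{(1,\,2F_a(x');\ \tfrac12,\,x'):x'\in\mathbb R^5\}\cap[0,1]^{12},$$
and $P_\#$ has the additional constraint $\xi(x')=0$. Any data sheet satisfying the finiteness condition may be used.

**A driver gives a solution.** Let $\mathcal N$ be the set of all $x$ such that $(\frac12,x)$ is the promise vector at some visit to Loop. At such a visit, Lemma 1 shows that the vector in Choose is $(\frac12,x;\frac12,\dots,\frac12)$.

This vector is a mixture of a point for *dump* and points of the $P_a$, weighted by the probabilities $\lambda_a$ of the commands. Register $0$ gives $\sum_a\lambda_a=\frac12$. Therefore
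$$x=\sum_a2\lambda_aF_a(x'_a).$$
By Lemma 1 again, whenever $\lambda_a>0$, the vector at the next visit to Loop after $a$ is $(\frac12,x'_a)$. So $x'_a\in\mathcal N$.

Let $\delta$ be the supremum of the distances from points of $\mathcal N$ to $\operatorname{conv}\mathcal M$. Contraction and convexity give $\delta\le\delta/2$, so $\mathcal N\subseteq\operatorname{conv}\mathcal M$.

At the first visit, $x=x^*$ has first coordinate $0$. For $a\in\Gamma$, the first coordinate of $F_a(x'_a)$ is positive. Hence $\lambda_\#=\frac12$, and $x'_\#$ is a point of $\operatorname{conv}\mathcal M$ with $\xi(x'_\#)=0$.

**A solution gives a driver.** Let $a_1a_2\cdots$ be a solution. Put $a_0=\#$ and $x^{(0)}=x^*$, and for $k\ge1$ let $x^{(k)}\in\mathcal M$ be the point of the suffix $a_ka_{k+1}\cdots$. Then $F_{a_k}(x^{(k+1)})=x^{(k)}$ and $\xi(x^{(1)})=0$.

At visit $k=0,1,\dots$ to Loop, promise $(\frac12,x^{(k)})$. In Choose, toss a fair coin:

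- On heads, issue $a_k$ and promise $(1,2x^{(k)};\frac12,x^{(k+1)})$.
- On tails, issue *dump* and promise $(0,\dots,0;\frac12,\mathbf 1-x^{(k+1)})$.

In a Check mode, realize the promised point as described above. The two vectors average to $(\frac12,x^{(k)};\frac12,\dots,\frac12)$, and no outcome changes the promise at the true state. This promise is therefore a bounded martingale. Each visit is the last with probability at least $1/2$, so the driver is exact. ∎

### Proof of Proposition 2

Fix a reachable call and a possible view of the whole call that ends with report $z$. The traces with this view form a finite tree that branches only at outcomes of commands. Label each leaf with its final high-level state.

Suppose that two labels occur, and take a deepest node with two labels below it. It has two children below which only the labels $s$ and $s'\ne s$ occur, respectively. Starting from $w_0$, move a small probability from the second outcome to the first, at this node only. The total weight of $s$ increases and that of $s'$ decreases.

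The conditional distribution given the view thus changes, although transparency requires it to equal $K_b(q)$ conditioned on $z$ on both hardwares. So only one label occurs, and that conditional distribution is a point mass. By exactness, every report with positive probability under $K_b(q)$ arises from some such view. ∎
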